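\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\pO}{\mathsf{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Det}{\mathsf{Detect}}
\newcommand{\surv}{\mathrm{surv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}

\title{Sand or Stone: A Zero--One Law for\\ Strong Watermarking of Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
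A watermark is \emph{strong} if a bounded attacker cannot erase it while keeping the quality of the response. Zhang et al.\ showed that a quality-preserving random walk erases every watermark, provided that the walk mixes rapidly. We determine what happens without this assumption, for every model and every quality function.

For each bound on the attacker's size, either one random walk with steps of that size erases all efficient watermarks on most prompts, or some efficient watermark resists all attackers of that size on a noticeable fraction of prompts. The tradeoff is exact. For every integer $K$, either the walk lowers the detection probability of every scheme with false positive rate $\epsilon$ to $K\epsilon+\eta$, or there is a strong watermark with false positive rate $1/(K+1)$. The walk has length polylogarithmic in $1/\eta$, independently of the scheme and of the output space. A second form of the theorem covers exponentially small false positive rates. The proof is a black-box procedure that turns a watermark which rarely survives a long walk into one which almost always survives an attack.

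As a consequence, strong watermarking of long documents is impossible \emph{if and only if} there is a perturbation oracle whose walk mixes \emph{computationally}. We also show that a perfect quality oracle does not decide the matter. Some efficiently verifiable task admits strong watermarks exactly when $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, whereas witness-indistinguishable proofs erase all watermarks from formal mathematics.
\end{abstract}

\section{Introduction}\label{sec:intro}

The provider of a generative model would like to recognize the model's responses even after someone has tried to disguise them. Zhang, Edelman, Francati, Venturi, Ateniese and Barak~\cite{wits} observed that such an attacker has no need to stay close to the response it was given. Any equally good answer to the prompt will do. They called a watermark \emph{strong} if it withstands these attacks, and they gave a generic way to erase watermarks: propose random changes, and keep those that preserve quality. If the resulting walk mixes, its endpoint has forgotten the watermark.

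Mixing is a demanding hypothesis. Harel-Canada et al.~\cite{sandcastles} ran such walks on text for hundreds of steps and could still identify the starting point in every one of their tests. But the failure of one attack does not make a watermark secure. The following questions remain.
\begin{itemize}
\item \textbf{Is mixing the only obstacle?} Strong watermarks might be impossible for some other reason. Each scheme might fall to its own tailored attack, which works one time in a hundred and does not come close to mixing.
\item \textbf{Can a failure to mix be used?} A walk may leave only a faint trace of its origin. A watermark has to survive almost always, against every attacker, and it has to be planted and read efficiently.
\end{itemize}
We answer both questions positively, with mixing understood computationally.

\paragraph{The setting in a nutshell.}
We use the erasure game of~\cite{wits}. The attacker receives a prompt $x$ and a watermarked response $y$, and can evaluate a quality function $\Q$. It wins if it finds an undetected $y'$ with $\Q(x,y')\ge\Q(x,y)$. The detector has a secret key and sees the prompt. The provider can run the model and has more computing power than the attacker. We assume nothing about the geometry of the good responses, and the main theorem uses no cryptographic assumption.

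\subsection{Theoretical Result}

\begin{theorem}[Main result, informal]\label{thm:informal}
Fix a model, a quality function, a prompt distribution, an attacker size $s$ and an integer $K\ge1$. At least one of the following holds.
\begin{description}
\item[Sand.] There is one short quality-preserving random walk, with steps of size $s$, that works against all efficient schemes. On most prompts, a scheme with false positive rate $\epsilon$ detects the walk's endpoint with probability at most $K\epsilon$ plus a negligible amount.
\item[Stone.] There is an efficient scheme with false positive rate $1/(K+1)$ whose watermark, on a noticeable and recognizable set of prompts, survives every attack of size $s$ with probability close to one.
\end{description}
The overheads are polynomial in $K$. If $1/(K+1)$ is relaxed to $1.01/K$, they do not depend on $K$ at all.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. For an attacker, it says that unreliable and scheme-specific attacks can always be combined into one reliable and universal attack, and that this attack is a random walk. For a provider, it says that a watermark which barely survives can be hardened into a strong one.

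The integers appear for a reason. If the good responses form $K$ islands between which the attacker cannot travel, then choosing an island is a strong watermark with false positive rate $1/K$. Theorem~\ref{thm:informal} says that any noticeable advantage over what $K$ islands allow can be converted into $K+1$ islands.

\subsection{Consequences and Scope}

The case $K=1$ gives a converse to the theorem of~\cite{wits}. Say that a walk \emph{mixes computationally} if no efficient test can tell from which of two good responses it started. Corollary~\ref{cor:mixing} shows that, for documents made of many responses, such a walk exists exactly when strong watermarks do not.

Zhang et al.\ also suggested that attackers benefit from verification being easier than generation. Section~\ref{sec:tasks} shows that, for some tasks, this gap is precisely what makes strong watermarks possible. It also treats a natural task, formal proof, on which a single cryptographic step erases every watermark.

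The schemes we construct keep responses acceptable but do not preserve the model's distribution, and their polynomial overheads are large. They are secure in the formal game of~\cite{wits}, in which the attacker does not query the watermarked model on further prompts of its choice. Appendix~\ref{app:qa} discusses these points.

\subsection{A Thought Experiment}

Suppose that a watermark survives a very long walk one time in a million. Give each intermediate response a \emph{value}, namely the probability that the watermark will be found when the walk ends. The value of a response is the average value of its successors. So if a step often lowers the value, it must sometimes raise it.

The attacker cannot tell the two kinds of step apart. The provider can, because it holds the key and can simulate the rest of the walk. Let the provider run the attack on its own response, always choosing a successor of high value. Whenever the next step is risky, the value grows by a constant factor. But a value that starts at $10^{-6}$ cannot double more than twenty times. Hence, at most points of the provider's path, the next step is not risky. The provider publishes one of these points and uses the value itself as its new detector.

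\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1: Hardening a watermark}\\[2pt]
\textbf{Input:} prompt $x$, scheme $(\Gen,\Det)$, perturbation oracle $\pO$, parameters $T,N,R,\gamma,\tau$.\\
Let $f^k_r(y)$ be the probability that $\Det_k$ accepts after $r$ steps of $\pO$ from $y$. To \emph{estimate} it, run $R$ fresh walks and take the fraction accepted.
\begin{enumerate}
\item Draw keys $k_1,\dots,k_N$. Let $y_i=\Gen_{k_i}(x)$, and let $\theta_i$ be an estimate of $f_T^{k_i}(y_i)$.
\item Pick $i$ with probability $\theta_i/\max\{\sum_j\theta_j,\ (1-\gamma)N\tau\}$ and set $(k,\theta,u_T)=(k_i,\theta_i,y_i)$. If no index is picked, respond with $y_1$ and let the detector reject everything.
\item For $r=T,\dots,1$: draw $R$ samples of $\pO(x,u_r)$, estimate $f^k_{r-1}$ at each, and let $u_{r-1}$ be the sample with the largest estimate.
\item Draw $r^*$ uniformly from $\{1,\dots,T\}$.
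\end{enumerate}
\textbf{Response:} $u_{r^*}$.\qquad
\textbf{Detector:} accept $y$ if an estimate of $f^k_{r^*-1}(y)$ is at least $(1-3\gamma)\theta$.
}}
\end{center}

\section{Related Work}

\paragraph{Watermarks with robustness guarantees.}
Starting from statistical~\cite{kgw} and undetectable~\cite{cgz} watermarks, guarantees have been obtained against bounded corruption~\cite{cg,ideal}, against edits that preserve an embedding~\cite{ypz}, and against efficient attackers confined to a radius~\cite{leechang}. These results restrict how far the attacker may move. We restrict only its computation and the quality of its output.

\paragraph{Limitations of watermarks.}
The closest work is~\cite{wits}, from which we take the erasure game and the random-walk attack. It gives a sufficient condition for impossibility. Our lineage test formalizes the experiment of~\cite{sandcastles}. Francati et al.~\cite{limits} find the exact threshold for independent symbol corruption. Barak et al.~\cite{bgi} show that indistinguishability obfuscation rules out software watermarking, and Proposition~\ref{prop:proofs} adapts their idea to proofs. G{\l}uch et al.~\cite{gluch} use a game between circuits to show that every classification task has a backdoor watermark, an adversarial defense or a transferable attack. Hopper, Molnar and Wagner~\cite{hmw} strengthen weak watermarks in a similarity-based model. Neither of the last two works relates security to mixing.

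\paragraph{Related techniques.}
Our dichotomy has information-theoretic ancestors: Doeblin's decomposition of a Markov chain into finitely many ergodic classes~\cite{doob}, the capacity of long cascades of channels~\cite{nft}, the extraction of sparse cuts from slow walks~\cite{ls}, and higher-order Cheeger inequalities~\cite{lot}. Ducas and Stehl\'e~\cite{ds} iterate a weak statistical rerandomizer to obtain a strong one. These results do not provide efficient encoders and detectors for an arbitrary chain that is exponentially large, irreversible and available only by sampling. Algorithm~1 resembles ``go with the winners''~\cite{av}. The determinant potential in Lemma~\ref{lem:code} is familiar from barycentric spanners and linear bandits~\cite{ak}. The passage from one perturbation oracle to all attackers follows the minimax proof of the hard-core lemma~\cite{imp}, with sparse strategies as in~\cite{ly}.

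\section{Secret-Key Watermarking Schemes and Attacks}

\subsection{Generative Models}

Prompts lie in a set $\mathcal X\subseteq\{0,1\}^n$ and are drawn from a distribution $\cD$. Responses lie in $\mathcal Y=\{0,1\}^n$.

\begin{definition}[Quality and models]
A \emph{quality function} is a map $\Q:\mathcal X\times\mathcal Y\to[0,1]$. Given thresholds $q(x)$, a response $y$ is \emph{acceptable} for $x$ if $\Q(x,y)\ge q(x)$. A \emph{model} is a randomized map $\M$ that returns an acceptable response to each $x\in\mathcal X$.
\end{definition}

To describe an attacker who is content with any acceptable response, replace $\Q$ by $\min\{\Q,q\}$.

We measure computation by circuit size, counting wires. All circuits may have $\Q$-gates, and gates for any fixed finite set of public oracles, such as weaker models. The provider's circuits may also have $\M$-gates. The coins of a randomized oracle are supplied by the caller.

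\subsection{Secret-Key Watermarking Schemes}

\begin{definition}[Scheme]
A \emph{scheme} $\Pi=(\Gen,\Det)$ is a pair of provider circuits sharing a random key $k$. The response $\Gen_k(x)$ is always acceptable, and $\Det_k(x,y)\in\{0,1\}$. The scheme has \emph{false positive rate} $\epsilon$ if $\Pr_k[\Det_k(x,y)=1]\le\epsilon$ for all $x$ and $y$.
\end{definition}

A scheme with a randomized generator takes this form once its coins are appended to the key. The erasure game is unaffected.

\begin{definition}[Attacks and survival]
An \emph{attack} is a randomized circuit $\A(x,y)$ without $\M$-gates. Its \emph{filtered} version $\bar\A$ computes $y'\gets\A(x,y)$, returns $y'$ if $\Q(x,y')\ge\Q(x,y)$, and returns $y$ otherwise. For any randomized map $\W$, let
\[
\surv_x(\Pi,\W)=\Pr\big[\Det_k(x,\W(x,\Gen_k(x)))=1\big].
\]
\end{definition}

\begin{definition}[Strong watermark]\label{def:strong}
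For $S\subseteq\mathcal X$, let
\[
\err(S,\Pi,\A)=\E_{x\gets\cD}\big[\mathbf 1_S(x)\,(1-\surv_x(\Pi,\bar\A))\big].
\]
The scheme $\Pi$ is \emph{$(s,\alpha)$-strong on $S$} if $\err(S,\Pi,\A)\le\alpha$ for every attack $\A$ of size at most $s$.
\end{definition}

The quantity $1-\surv_x(\Pi,\bar\A)$ bounds the probability that $\A$ wins the game of~\cite[Definition~5]{wits}. We always take $s$ large enough to include the identity attack, so Definition~\ref{def:strong} also bounds false negatives. Averaging over prompts is necessary, since a circuit can store a best response to any one prompt. The set $S$ is necessary too, since some prompts may have only one acceptable response.

\section{The Dichotomy}

\subsection{Perturbation Oracles and Mixing}

\begin{definition}[Perturbation oracle]
A \emph{perturbation oracle} is a randomized map $\pO$ that always satisfies $\Q(x,\pO(x,y))\ge\Q(x,y)$. We write $\pO^T$ for $T$ independent applications in sequence. For a distribution $\mu$ on attacks, $\pO_\mu$ draws $\A\gets\mu$ and applies $\bar\A$.
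\end{definition}

We have absorbed the quality check into the oracle. When $\Q$ is capped at $q$, the walk $\pO_\mu^T$ is the rejection-sampling walk of~\cite{wits} on the acceptable responses.

\begin{definition}[Computational mixing]\label{def:mixing}
A \emph{lineage test} is a randomized provider circuit that, on input $x$, produces two acceptable responses $y_0,y_1$. It keeps its state, receives $\W(x,y_b)$ for a uniform bit $b$, and guesses $b$. The map $\W$ is \emph{$(t,\eta,\beta)$-mixing} if every test of size $t$ succeeds with probability at most $1/2+\eta$ on all prompts outside a set of $\cD$-measure at most $\beta$.
\end{definition}

A lineage test is itself a scheme of size $O(t)$ with false positive rate $1/2$. Its key consists of its coins and $b$, its response is $y_b$, and its detector accepts when the guess equals $b$.

\subsection{Proof Overview and Formal Statement}

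The core of the proof is a hardening theorem for one perturbation oracle (Theorem~\ref{thm:harden} in Appendix~\ref{app:harden}). Suppose that a scheme with false positive rate $\epsilon$ survives $\pO^T$ with probability $K\epsilon+\eta$. We build a scheme that survives one application of $\pO$ with probability close to one.

Algorithm~1 does this with false positive rate about $1/K$. Section~\ref{sec:intro} explained why its watermark survives. For false positives, note that any fixed response has expected value at most $\epsilon$ over the key. Step~2 picks a key with probability proportional to its threshold $\theta$, and this cancels the factor $1/\theta$ in Markov's inequality.

This says nothing when $K=1$, and the rate $1/(K+1)$ requires another idea. We sample many keys and form the matrix that records how often a walk started under one key is attributed to another. It is substochastic and its trace exceeds $K$, so it has $K+1$ noticeable singular values. These define a martingale in $\R^{K+1}$ along the walk. A bounded martingale barely moves at most times, which suggests choosing $K+1$ separated points at which it is nearly still. However, the separation may be as small as $\poly(\eta)$, and a direct argument then needs $T=\poly(1/\eta)$. We therefore rescale the martingale by an ellipsoid, which we enlarge whenever the martingale escapes. A determinant argument limits the number of enlargements to about $K\log(1/\eta)$.

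Finally, if no mixture of attacks gives a successful walk, then every mixture is resisted by some hardened scheme. The minimax theorem yields one scheme that resists all attacks.

\begin{theorem}[Sand or stone]\label{thm:main}
There is an absolute constant $C$ with the following property. Fix $\M,\Q,\cD$, sizes $s$ and $t$, and numbers $K\ge1$, $\alpha,\eta\in(0,1/2)$ and $\beta\in[0,1]$. Suppose that either
\begin{enumerate}
\item[(a)] $\epsilon^*=(1+\alpha)/K$ and $T\ge C\alpha^{-6}\log\frac1{\alpha\eta}$, or
\item[(b)] $K$ is an integer, $\epsilon^*=1/(K+1)$ and $T\ge C\alpha^{-3}K^4\log^4\frac K{\alpha\eta}$.
\end{enumerate}
Then at least one of the following holds.
\begin{description}
\item[Sand.] There is a distribution $\mu$ on attacks of size at most $s$ such that, for every $\epsilon$ and every scheme $\Pi$ of size at most $t$ with false positive rate $\epsilon$,
\[
\Pr_{x\gets\cD}\big[\surv_x(\Pi,\pO_\mu^T)>K\epsilon+\eta\big]\le\beta .
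\]
\item[Stone.] There are a set $S$ with $\cD(S)\ge\beta-\alpha$ and a scheme with false positive rate $\epsilon^*$ that is $(s,\alpha)$-strong on $S$. The scheme and a membership test for $S$ are provider circuits of size $\poly(n,s,t,T,1/\alpha,1/\eta)$.
\end{description}
\end{theorem}

The length $T$ does not depend on $t$, and it stays polynomial when $\eta=2^{-n}$. Thus a walk of fixed polynomial cost can be tested against schemes of every polynomial size. This gives the following characterization.

Let $\M,\Q,\cD$ now be families indexed by $n$. An \emph{$m$-part document} consists of responses to $m$ independent prompts from $\cD$. Schemes and attacks may treat the parts jointly. A scheme must make every part acceptable. An attack \emph{succeeds} if its output is undetected and no part has lost quality.

\begin{corollary}[Mixing is necessary and sufficient]\label{cor:mixing}
The following are equivalent. In each statement, the final condition is required for all sufficiently large $n$.
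\begin{enumerate}
\item \emph{Mixing.} For every polynomial $p$ there are a polynomial $T$, a distribution $\mu$ on attacks of polynomial size, and a function $t=n^{\omega(1)}$ such that $\pO_\mu^T$ is $(t,1/t,1/p)$-mixing.
\item \emph{A reliable universal attack.} For all polynomials $m,p$ there is a distribution on attacks of polynomial size that, against every polynomial-size scheme for $m$-part documents with false positive rate $\epsilon$, succeeds with probability at least $1-\epsilon-1/p$.
\item \emph{No strong watermark.} For every polynomial $m$ there is a polynomial $s$ such that, against every polynomial-size scheme for $m$-part documents with false positive rate $2^{-n}$, some attack of size $s$ succeeds with probability at least $1/s$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}.

\paragraph{On the sharpness of the bound $K\epsilon$.}
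Take a scheme with false positive rate $1/K$ that is strong on $S$ against attacks as large as a whole walk. For $\epsilon\le1/K$, enable its detector only with probability $K\epsilon$ over the key. The new scheme has false positive rate $\epsilon$, and on $S$ it survives the walk with probability about $K\epsilon$. So the existence of a strong watermark of rate $1/K$ makes the slope $K$ achievable, while the absence of one of rate $1/(K+1)$ makes it an upper bound. The two statements match up to the error terms and the polynomial changes in size.

\section{Two Tasks with a Perfect Quality Oracle}\label{sec:tasks}

The two examples in this section do not depend on Theorem~\ref{thm:main}. They show that exact verification is compatible with both outcomes. Here all parties are ordinary circuits, and strings have length $\poly(n)$.

\subsection{Choosing Which Problem to Solve}

\begin{proposition}
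If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then for every polynomial-time $\Q$, one polynomial-size attack erases every watermark of false positive rate $\epsilon$ with probability at least $1-\epsilon$.

Otherwise there is a polynomial-time $\Q$ with the following property. For every polynomial $s$ and infinitely many $n$, there are a prompt distribution, a polynomial-size model, and a polynomial-size scheme with false positive rate $2^{-n}$, against which every attack of size $s$ succeeds with probability less than $1/s$.
\end{proposition}

\begin{proof}
In the first case, the attack outputs the lexicographically first maximizer of $\Q(x,\cdot)$. This does not depend on the key.

In the second case, a prompt lists $n$ pairs of satisfiable formulas of length $n$. A response has quality $1$ if it names and satisfies one formula of each pair, and quality $0$ otherwise. Let $s'=4ns$. For infinitely many $n$ there is a distribution on satisfiable formulas on which every circuit of size $s'$ finds a satisfying assignment with probability at most $1/s'$. Indeed, if there were none, we could repeatedly choose a circuit that solves a $1/s'$ fraction of the remaining formulas, and $(n+1)s'$ circuits would solve them all. By Hoeffding's inequality and a union bound over circuits, there is such a distribution $\mathcal H$ of polynomial support, with the bound $2/s'$.

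Draw all formulas independently from $\mathcal H$. The model stores an assignment for each formula in the support, and answers a random member of each pair. The scheme takes these $n$ choices from its key, and the detector compares the choices in a response with the key. A successful attack must satisfy the unchosen formula of some pair. For each pair, that formula is independent of the key, the other formulas and the response. Fixing these and the attack's coins leaves a circuit of size at most $s$. So the attack succeeds with probability at most $2n/s'<1/s$.
\end{proof}

\subsection{Formal Proofs}

Now a prompt is a theorem $\varphi$ of a first-order theory $\mathcal F$. A response has quality $1$ if it is an $\mathcal F$-proof of $\varphi$, of any length, and quality $0$ otherwise. We assume that proofs can be checked in polynomial time, and that $\mathcal F$-proofs of the following can be written in polynomial time:
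\begin{enumerate}
\item[(i)] ``$V$ accepts $w$'', for any fixed polynomial-time algorithm $V$ and any $w$ that it accepts;
\item[(ii)] ``if $\varphi$ has an $\mathcal F$-proof of length at most $n$, then $\varphi$'', given $\varphi$ and $1^n$.
\end{enumerate}
For Peano arithmetic and ZFC, (i) is standard, and (ii) comes from Pudl\'ak's partial truth definitions~\cite{pudlak}.

A \emph{non-interactive witness-indistinguishable proof} (NIWI) for an $\mathsf{NP}$ relation has an efficient prover and a deterministic efficient verifier, with no setup. Honest proofs are accepted, and no proof of a false statement is accepted. Proofs made from any two witnesses to the same statement are indistinguishable to polynomial-size circuits. Groth, Ostrovsky and Sahai~\cite{gos} construct NIWIs for $\mathsf{NP}$ from the decisional linear assumption.

\begin{proposition}\label{prop:proofs}
Suppose that $\mathsf{NP}$ has NIWIs whose soundness is provable in $\mathcal F$. Then one polynomial-time attack maps proofs of $\varphi$ to proofs of $\varphi$ and has the following property. Every polynomial-size scheme with false positive rate $\epsilon$, whose responses are proofs of length at most $n$, detects the attack's output with probability at most $\epsilon+n^{-\omega(1)}$.
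\end{proposition}

\begin{proof}
Use the given proof as a witness to compute a NIWI $\sigma$ for the statement that $\varphi$ has a proof of length at most $n$. By (i), prove in $\mathcal F$ that the verifier accepts $\sigma$. Apply the soundness theorem and then (ii) to derive $\varphi$. The resulting proof is computed from $(\varphi,1^n,\sigma)$ alone. Replacing the witness by a fixed shortest proof of $\varphi$ therefore changes the detection probability negligibly. After this replacement the output is independent of the key, so it is detected with probability at most $\epsilon$.
\end{proof}

This attack mixes computationally in a single step, without discovering any new argument for $\varphi$. It lengthens the proof polynomially, so it does not apply when quality rewards brevity or readability.

\section{Concluding Remarks}

The random walk of~\cite{wits} is a complete attack: whenever bounded attackers can defeat all efficient watermarks, some random walk defeats them all at once. For long documents, computational mixing is the exact condition under which this happens. Our results do not say on which side a given language model lies. They show that it suffices to look for a small but persistent trace of the starting point, since any such trace can be amplified. It remains open to find a similar characterization for undetectable schemes, or for attackers who choose further prompts adaptively.

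\section*{Broader Impact}

This work is theoretical and gives no practical attack on a deployed system. It suggests caution in reading robustness benchmarks. A high erasure rate against one scheme does not show that a task cannot be watermarked. A low erasure rate may grow when the attack is repeated.

\begin{thebibliography}{99}\small
\bibitem{av} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. FOCS 1994.
\bibitem{ideal} O. Alrabiah, P. Ananth, M. Christ, Y. Dodis and S. Gunn. Ideal pseudorandom codes. arXiv:2411.05947.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.
\bibitem{bgi} B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan and K. Yang. On the (im)possibility of obfuscating programs. J. ACM, 2012.
\bibitem{cg} M. Christ and S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.
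\bibitem{cgz} M. Christ, S. Gunn and O. Zamir. Undetectable watermarks for language models. COLT 2024.
\bibitem{doob} J. L. Doob. \emph{Stochastic Processes}, Chapter V. Wiley, 1953.
\bibitem{ds} L. Ducas and D. Stehl\'e. Sanitization of FHE ciphertexts. EUROCRYPT 2016.
\bibitem{limits} D. Francati, Y. N. Goonatilake, S. V. Pawar, D. Venturi and G. Ateniese. The coding limits of robust watermarking for generative models. arXiv:2509.10577.
\bibitem{gluch} G. G{\l}uch, B. Turan, S. G. Nagarajan and S. Pokutta. The good, the bad and the ugly: meta-analysis of watermarks, transferable attacks and adversarial defenses. NeurIPS 2025.
\bibitem{gos} J. Groth, R. Ostrovsky and A. Sahai. New techniques for noninteractive zero-knowledge. J. ACM, 2012.
\bibitem{sandcastles} F. Harel-Canada, B. Erol, C. Choi, J. Liu, G. J. Song, N. Peng and A. Sahai. Sandcastles in the storm: revisiting the (im)possibility of strong watermarking. arXiv:2505.06827.
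\bibitem{hmw} N. Hopper, D. Molnar and D. Wagner. From weak to strong watermarking. TCC 2007.
\bibitem{imp} R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
\bibitem{kgw} J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers and T. Goldstein. A watermark for large language models. ICML 2023.
\bibitem{leechang} D. Z. Lee and E.-C. Chang. Towards computational robustness of latent diffusion watermarking against removal attacks with adaptive detector access. arXiv:2612.01318.
\bibitem{lot} J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.
\bibitem{ly} R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC 1994.
\bibitem{ls} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. Random Structures \& Algorithms, 1993.
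\bibitem{nft} U. Niesen, C. Fragouli and D. Tuninetti. On the capacity of line networks. IEEE Trans.\ Inf.\ Theory, 2007.
\bibitem{pudlak} P. Pudl\'ak. The lengths of proofs. In \emph{Handbook of Proof Theory}, Elsevier, 1998.
\bibitem{ypz} A. Yossef, O. Patashnik and O. Zamir. Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208.
\bibitem{wits} H. Zhang, B. L. Edelman, D. Francati, D. Venturi, G. Ateniese and B. Barak. Watermarks in the sand: impossibility of strong watermarking for generative models. arXiv:2311.04378.
\end{thebibliography}

\appendix

\section{Questions and Answers}\label{app:qa}

\textbf{Are the walk and the scheme explicit?}
Against all circuits of size $s$ they are not. The distribution $\mu$ acts as random advice and need not be efficiently samplable, and the scheme is non-uniform. Against a list of $\ell$ attacks, both are explicit. Let $\mu$ be uniform on the list, and apply Theorem~\ref{thm:harden} with error $\alpha/\ell$. On every individual prompt on which the given scheme survives the walk with probability $K\epsilon+\eta$, the hardened scheme survives each listed attack with probability at least $1-\alpha$. A list of polynomial length can include all programs of length $\log n$, run for a fixed polynomial time.

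\textbf{May the attacker query the detector?}
Yes, on the prompt under attack. Let the detector also reject responses of lower quality than $\Gen_k(x)$. An attacker's $\ell$ queries can then be simulated by answering $1$ exactly on the responses that have not lost quality. The first query answered incorrectly is already a successful erasure. So the error grows by a factor of at most $\ell+1$, and the attack's size grows by the cost of the quality comparisons.

\textbf{May the attacker query the watermarked model?}
Repeating the prompt gives it nothing, because the key determines the response. We make no claim about adaptive queries on other prompts, which the informal discussion in~\cite{wits} allows. Our walk makes no such queries, so the Sand alternative is unaffected.

\section{Mathematical Background}

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Keys may include uniform elements of finite ranges. Numerical steps are described in exact arithmetic; polynomially many bits suffice, given the slack in the estimates.

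\begin{fact}[Estimation]\label{fact:est}
By Hoeffding's inequality, the mean of a random vector in the unit ball of $\R^d$ is within $\xi$ of the average of $\poly(d,1/\xi,\log(1/\delta))$ independent samples, except with probability $\delta$.
\end{fact}

\begin{fact}[Hitting]\label{fact:hit}
An event of probability at least $\xi$ is missed by $R$ independent samples with probability at most $e^{-\xi R}$. In particular, let $X^*$ be the largest of $R$ independent copies of a finitely valued variable $X$. Except with probability $e^{-\xi R}$ over $X^*$, a fresh copy exceeds $X^*$ with probability at most $\xi$.
\end{fact}

For the second statement, apply the first to the event $X\ge a$, where $a$ is the least value of $X$ with $\Pr[X>a]\le\xi$.

\begin{fact}[Sparse minimax~\cite{ly}]\label{fact:minimax}
Consider a finite payoff matrix with $c\ge2$ columns and entries in an interval of length $\Delta$. Suppose that against every distribution on columns some row has expected payoff at least $v$. Then some list of $O(1+\Delta^2\delta^{-2}\log c)$ rows has average payoff at least $v-\delta$ against every column.
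\end{fact}

\section{The Hardening Theorem}\label{app:harden}

\begin{theorem}[Hardening]\label{thm:harden}
There is an absolute constant $C_0$ with the following property. Let $\Pi$ have false positive rate $\epsilon$, let $\pO$ be a perturbation oracle, and let $K\ge1$ and $\alpha,\eta\in(0,1/2)$. Suppose that either
\begin{enumerate}
\item[(a)] $\epsilon^*=(1+\alpha)/K$ and $T\ge C_0\alpha^{-2}\log\frac1{\alpha\eta}$, or
\item[(b)] $K$ is an integer, $\epsilon^*=1/(K+1)$ and $T\ge C_0\alpha^{-1}K^4\log^4\frac K{\alpha\eta}$.
\end{enumerate}
Then a uniform construction gives a scheme $\Pi'$ with false positive rate $\epsilon^*$ such that, for every prompt $x$,
\[
\surv_x(\Pi,\pO^T)\ge K\epsilon+\eta\quad\Longrightarrow\quad\surv_x(\Pi',\pO)\ge1-\alpha .
\]
The scheme $\Pi'$ makes $\poly(T,1/\alpha,1/\eta)$ black-box calls to $\Pi$ and $\pO$, with polynomial additional work. Its key contains a list $\omega$ of independent coins for the calls to $\pO$, and the false positive bound holds for every fixed $\omega$.
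\end{theorem}

Fix $x$ and omit it from the notation. We may assume $K\epsilon+\eta\le1$, since otherwise a detector that always rejects will do. In both constructions the detector first repeats the generator's computation from the key. It then makes its own estimate with a separate block of $\omega$. Every response produced is reached from a response of $\Pi$ by steps of $\pO$, and is therefore acceptable.

\subsection{Proof of Theorem~\ref{thm:harden}(a)}

Run Algorithm~1 with $\gamma=\alpha/8$ and $\tau=K\epsilon+\eta$. Let $\xi=\gamma^2\eta/(4T)$. Take $N$ and $R$ to be sufficiently large polynomials in $T,1/\alpha,1/\eta$.

\paragraph{False positives.}
Fix a response $y$, the list $\omega$ and the time $r^*$. The endpoints $z_1,\dots,z_R$ of the detector's walks from $y$ are then fixed. Under key $k$, its estimate is $\phi(k)=\frac1R\sum_l\Det_k(z_l)$, and $\E_k\phi(k)\le\epsilon$. The probability of acceptance is at most
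\[
\sum_{i=1}^N\E\left[\frac{\theta_i\,\mathbf 1\{\phi(k_i)\ge(1-3\gamma)\theta_i\}}{(1-\gamma)N\tau}\right]
\le\frac{\epsilon}{(1-\gamma)(1-3\gamma)\tau}
\le\frac1{(1-\alpha/2)K}\le\frac{1+\alpha}K .
\]

\paragraph{Survival.}
Assume $\surv_x(\Pi,\pO^T)\ge\tau$, and write $f_r=f_r^k$ for the chosen key. Consider the following events.
\begin{enumerate}
\item All estimates in Steps 1 and 3 are accurate to within $\xi$.
\item $\sum_i\theta_i\ge(1-\gamma)N\tau$, so that Step 2 picks an index.
\item For each $r$, the value $f_{r-1}(\pO(u_r))$ of a fresh sample exceeds the largest true value among the $R$ samples of Step 3 with probability at most $\xi$.
\item $\theta\ge\gamma\eta$.
\end{enumerate}
The $\theta_i$ are independent, lie in $[0,1]$ and have mean at least $\tau\ge\eta$. By Facts~\ref{fact:est} and~\ref{fact:hit}, the first three events all hold except with probability $\gamma$. An index with $\theta_i<\gamma\eta$ is picked with probability at most $N\gamma\eta/((1-\gamma)N\tau)\le2\gamma$. Fix an outcome of Steps 1--3 in which all four events hold.

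Let $v_r=f_r(u_r)$. By the definition of $f_r$,
\begin{equation}\label{eq:mean}
v_r=\E f_{r-1}(\pO(u_r)).
\end{equation}
Events 1 and 3 give $f_{r-1}(\pO(u_r))\le v_{r-1}+2\xi$ except with probability $\xi$. Hence $v_r\le v_{r-1}+3\xi$. Since $v_T\ge\theta-\xi$, it follows that
\[
v_r\ge\theta-4T\xi\ge(1-\gamma)\theta\qquad(0\le r\le T).
\]
Let $p_r=\Pr[f_{r-1}(\pO(u_r))<(1-2\gamma)\theta]$ be the probability of a damaging step. We have $(1-2\gamma)\theta\le(1-\gamma)v_{r-1}$ and $3\xi\le v_{r-1}/T$. So \eqref{eq:mean} gives the sharper bound
\[
v_r\le(1-\gamma p_r)v_{r-1}+3\xi\le v_{r-1}\exp(-\gamma p_r+1/T).
\]
Multiply over $r\in[T]$, and use $v_0\le1$ and $v_T\ge\gamma\eta/2$. For $C_0$ large enough,
\[
\frac1T\sum_{r=1}^Tp_r\le\frac{1+\ln(2/(\gamma\eta))}{\gamma T}\le\gamma .
\]
The time $r^*$ is uniform and independent of Steps 1--3. Thus $y'\gets\pO(u_{r^*})$ satisfies $f_{r^*-1}(y')\ge(1-2\gamma)\theta$ except with probability $\gamma$. The detector's own coins are independent of $y'$. Its estimate is therefore within $\xi\le\gamma\theta$ of the truth except with probability $\gamma$, and then it accepts. The total failure probability is at most $5\gamma\le\alpha$. \qed

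\subsection{Proof of Theorem~\ref{thm:harden}(b)}

Let $d=K+1$. For a map $h$ from $\mathcal Y$ to the unit ball of $\R^d$, write $F_r(y)=\E\,h(\pO^r(y))$. The proof uses two lemmas. Both procedures make $\poly(T,1/\alpha,1/\eta)$ calls; note that $K\le T$.

\begin{lemma}[An advantage gives $K+1$ directions]\label{lem:rank}
There are $N,1/\kappa\le\poly(K/(\alpha\eta))$ and a procedure with the following property. If $\surv_x(\Pi,\pO^T)\ge K\epsilon+\eta$, then except with probability $\alpha/4$ it finds responses $y_1,\dots,y_N$ of $\Pi$ and an efficiently computable $h$ such that
\begin{equation}\label{eq:width}
\max_{i\in[N]}|\langle w,F_T(y_i)\rangle|\ge\kappa\|w\|\qquad\text{for all }w\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon'=\epsilon+\eta/(4K)$, so that $\epsilon'\le1$. Draw independent keys $k_1,\dots,k_N$ and let $y_i=\Gen_{k_i}(x)$. Define $g:\mathcal Y\to\R^N$ and an $N\times N$ matrix $H$ by
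\[
g_j(y)=\frac{\Det_{k_j}(y)}{\max\{N\epsilon',\ \sum_l\Det_{k_l}(y)\}},\qquad H_{ij}=\E\,g_j(\pO^T(y_i)).
\]
The vectors $g(y)$, and hence the rows of $H$, are nonnegative with sum at most $1$.

\emph{The trace is large.}
For $z\gets\pO^T(y_i)$, with probabilities over the walk only, let
\[
a_i=\Pr[\Det_{k_i}(z)=1],\qquad b_i=\Pr\Big[\sum_l\Det_{k_l}(z)>N\epsilon'\Big].
\]
Then $H_{ii}\ge(a_i-b_i)/(N\epsilon')$. The $a_i$ are independent with mean at least $K\epsilon+\eta$. The endpoint $z$ is independent of the keys $k_l$ with $l\ne i$, and each of these accepts it with probability at most $\epsilon$. For $N\ge4K/\eta$, Hoeffding's inequality gives
\[
\E\,b_i\le\exp\big(-2(N\eta/(4K)-1)^2/N\big).
\]
Choose $N>K^2$ to be a large polynomial in $K/(\alpha\eta)$. Apply Hoeffding's inequality to the $a_i$ and Markov's inequality to the $b_i$. Except with probability $\alpha/8$,
\[
\frac1N\sum_i(a_i-b_i)\ge K\epsilon+\frac\eta2=K\epsilon'+\frac\eta4,
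\qquad\text{and so}\qquad \operatorname{tr}H\ge K+\frac\eta4 .
\]

\emph{A large trace forces a large singular value.}
Let $\sigma$ be the $d$-th largest singular value of $H$. There is a matrix $H_K$ of rank at most $K$ with $\|H-H_K\|=\sigma$. Each row of $H_K$ has $\ell_1$-norm at most $1+\sqrt N\sigma$. This bounds the modulus of its eigenvalues, of which at most $K$ are nonzero. Therefore
\[
\operatorname{tr}H\le K(1+\sqrt N\sigma)+N\sigma\le K+2N\sigma ,
\]
and so $\sigma\ge\sigma_0:=\eta/(8N)$.

\emph{The features.}
By sampling walks, compute $\hat H$ with $\|\hat H-H\|\le\sigma_0/4$, except with probability $\alpha/8$. Let the columns of $V$ be the top $d$ right singular vectors of $\hat H$. Then $\|\hat HVw\|\ge\frac34\sigma_0\|w\|$, and hence $\|HVw\|\ge\frac12\sigma_0\|w\|$. Put $h=V^\top g$, so that $\|h(y)\|\le\|g(y)\|\le1$. The $i$-th entry of $HVw$ is $\langle w,F_T(y_i)\rangle$. This proves \eqref{eq:width} with $\kappa=\sigma_0/(2\sqrt N)$.
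\end{proof}

\begin{lemma}[$K+1$ directions give $K+1$ islands]\label{lem:code}
Given $h$ and $y_1,\dots,y_N$ satisfying \eqref{eq:width}, a procedure produces responses $u_1,\dots,u_d$ and a decoder $\mathsf{Dec}:\mathcal Y\to[d]$ with the following property. For each $j$, the probability that the procedure fails or that $\mathsf{Dec}(\pO(u_j))\ne j$ is at most $3\alpha/4$.
\end{lemma}

\begin{proof}
\emph{Anchors.}
Let $\lambda=\kappa/4$. The procedure keeps a list of \emph{anchors} $a=(o_a,r_a,z_a)$. Here $o_a$ is a response, $r_a$ is a number of remaining steps, and $z_a$ is an estimate of $F_{r_a}(o_a)$. Estimates are averages of values of $h$, so they lie in the unit ball. Define
\[
B=\lambda^2I+\sum_az_az_a^\top,\qquad \|v\|_*=\sqrt{v^\top B^{-1}v}\le\|v\|/\lambda .
\]
An anchor is added only when $\|z_a\|_*>1$ in the current norm. Adding it multiplies $\det B$ by $1+\|z_a\|_*^2>2$, makes $\|z_a\|_*\le1$, and does not increase the norm of any vector. With $j$ anchors we have $2^j\lambda^{2d}\le\det B\le(\lambda^2+j)^d$. So there are never more than $J$ anchors, for an integer $J=O(d\log(d/\lambda))$ known in advance. Set
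\[
\rho=\frac1{20\sqrt J},\qquad \nu=\frac{\alpha\rho^2}2,\qquad L=\left\lceil\frac{5J}{\nu\rho^2}\right\rceil .
\]
Then $(J+1)L=O(J^4/\alpha)$, which is at most $T$ when $C_0$ is large enough. Finally, define the one-step variance
\[
\var_r(y)=\E\,\|F_{r-1}(\pO(y))-F_r(y)\|_*^2 .
\]

\emph{The procedure.}
Each $F_r(y)$ is estimated to Euclidean accuracy $\lambda\rho$, and hence to accuracy $\rho$ in $\|\cdot\|_*$. Each $\var_r(y)$ is estimated to accuracy $\nu$ by nested sampling. This takes polynomially many samples, since the squared norms are at most $4/\lambda^2$. Let $R$ be a sufficiently large polynomial.
\begin{enumerate}
\item For $i=1,\dots,N$, compute an estimate $z$ of $F_T(y_i)$. If $\|z\|_*>1$, add the anchor $(y_i,T,z)$.
\item For $e=T-L,\ T-2L,\ \dots$, do the following. From each anchor $a$, run $R$ walks of $r_a-e$ steps starting at $o_a$, and estimate $F_e$ at each endpoint. If some endpoint $o$ has an estimate $z$ with $\|z\|_*>1$, add one such anchor $(o,e,z)$ and go on to the next $e$. Otherwise stop, and freeze $e$ and $B$.
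\item For each $r\in\{e+1,\dots,e+L\}$, attempt the following $d$ rounds. In round $j$, run $R$ fresh walks of $r_a-r$ steps from each anchor $a$. Choose an endpoint $u_j$ whose estimated $\var_r$ is at most $2\nu$, and whose estimate $c_j$ of $F_r(u_j)$ satisfies $\|c_j-c_l\|_*\ge9\rho$ for all $l<j$. Keep the first $r$ for which all $d$ rounds succeed. Fail if there is none.
\item On input $y$, the decoder estimates $F_{r-1}(y)$ and returns the index of the nearest $c_j$ in $\|\cdot\|_*$.
\end{enumerate}
Step 2 stops within $J+1$ iterations, so $e\ge0$. When it stops, every anchor has $r_a\ge e+L$.

By Facts~\ref{fact:est} and~\ref{fact:hit}, applied conditionally on the past, the following hold except with total probability $\alpha/4$. All estimates, including the decoder's, have the stated accuracy. Moreover, each batch of $R$ walks hits the event specified for it below, provided that this event has probability at least $\min\{\lambda^2,\rho^2\}$. We argue outside this failure event.

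\emph{At some time the martingale barely moves.}
For an anchor $a$, let $Y^a_r$ be the position of a fresh walk from $o_a$ after $r_a-r$ steps. As $r$ decreases, $F_r(Y_r^a)$ is a martingale with mean $F_{r_a}(o_a)$. The event $\|F_e(Y_e^a)\|_*>2$ has probability at most $\lambda^2$. Otherwise the last iteration of Step 2 would have hit it and added an anchor. Since $\|F_e(y)\|_*\le1/\lambda$ for all $y$, we obtain
\begin{equation}\label{eq:second}
\E\,\|F_r(Y_r^a)\|_*^2\le\E\,\|F_e(Y_e^a)\|_*^2\le5\qquad(e\le r\le r_a),
\end{equation}
where the first inequality is Jensen's. Martingale increments are orthogonal, so $\sum_{r=e+1}^{e+L}\E\,\var_r(Y_r^a)\le5$. Summing over the anchors, we find $r^\circ\in\{e+1,\dots,e+L\}$ with $\sum_a\E\,\var_{r^\circ}(Y^a_{r^\circ})\le5J/L$. Markov's inequality gives, for every anchor $a$,
\begin{equation}\label{eq:still}
\Pr[\var_{r^\circ}(Y^a_{r^\circ})>\nu]\le\rho^2 .
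\end{equation}

\emph{At that time every round succeeds.}
Consider round $j\le d$ for $r=r^\circ$. Choose $w\in\R^d$ orthogonal to $c_1,\dots,c_{j-1}$ and scaled so that $w^\top Bw=1$. By Cauchy--Schwarz, $|\langle w,v\rangle|\le\|v\|_*$ for all $v$. Step 1 ensures that $\|F_T(y_i)\|_*\le2$ for all $i$. So \eqref{eq:width} gives $\kappa\|w\|\le2$, and
\[
\sum_a\langle w,z_a\rangle^2=1-\lambda^2\|w\|^2\ge\frac34 .
\]
Some anchor $a$ therefore has $|\langle w,z_a\rangle|\ge\sqrt{3/(4J)}\ge17\rho$. Let $X=\langle w,F_{r^\circ}(Y^a_{r^\circ})\rangle$. Then $|\E X|\ge16\rho$, and $\E X^2\le5$ by \eqref{eq:second}. By Cauchy--Schwarz,
\[
16\rho\le10\rho+\sqrt{5\Pr[|X|\ge10\rho]},\qquad\text{so}\qquad\Pr[|X|\ge10\rho]\ge7\rho^2 .
\]
Together with \eqref{eq:still}, the event that $|X|\ge10\rho$ and $\var_{r^\circ}(Y^a_{r^\circ})\le\nu$ has probability at least $6\rho^2$. The batch from anchor $a$ hits it. For that endpoint the estimated variance is at most $2\nu$, and the estimate $c$ of $F_{r^\circ}$ satisfies
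\[
\|c-c_l\|_*\ge|\langle w,c-c_l\rangle|=|\langle w,c\rangle|\ge9\rho\qquad(l<j).
\]
So the round succeeds, and Step 3 does not fail.

\emph{Decoding.}
For whichever $r$ is kept, $\var_r(u_j)\le3\nu$. Let $y\gets\pO(u_j)$. By Markov's inequality, $\|F_{r-1}(y)-F_r(u_j)\|_*\le2\rho$ except with probability $3\nu/(4\rho^2)=3\alpha/8$. The decoder's estimate is then within $4\rho$ of $c_j$. The centers are at least $9\rho$ apart, so the decoder returns $j$. The total failure probability is at most $\alpha/4+3\alpha/8\le3\alpha/4$.
\end{proof}

To finish the proof, run the procedures of the two lemmas and draw an independent uniform $j^*\in[d]$. The response is $u_{j^*}$, and the detector accepts $y$ if $\mathsf{Dec}(y)=j^*$. If the procedure fails, the response is $y_1$ and the detector rejects everything. For fixed $y$ and $\omega$, the value $\mathsf{Dec}(y)$ is independent of $j^*$. Hence the false positive rate is at most $1/d$ on every prompt. If $\surv_x(\Pi,\pO^T)\ge K\epsilon+\eta$, then Lemmas~\ref{lem:rank} and~\ref{lem:code} give $\surv_x(\Pi',\pO)\ge1-\alpha$. \qed

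\section{Proofs of the Dichotomy and the Characterization}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume that Sand fails. Let $\alpha_0=\alpha^3/32$.

\paragraph{Resisting one mixture of attacks.}
Fix a distribution $\mu$ on attacks of size at most $s$. There is a scheme $\Pi$ of size at most $t$, with some false positive rate $\epsilon$, such that $\tau(x):=\surv_x(\Pi,\pO_\mu^T)$ exceeds $K\epsilon+\eta$ on a set of measure more than $\beta$.

We first make this set recognizable. A trial of the experiment defining $\tau(x)$ is specified by a key and by $T$ attacks with their coins. By Hoeffding's inequality and a union bound over $\mathcal X$, some fixed list of $O(n/\eta^2)$ trials has empirical success rate within $\eta/4$ of $\tau(x)$ for every $x$. Let $S_\mu$ be the set of prompts on which this rate is at least $K\epsilon+3\eta/4$. Then $\cD(S_\mu)>\beta$, and $\tau(x)\ge K\epsilon+\eta/2$ on $S_\mu$.

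Apply Theorem~\ref{thm:harden} to $\Pi$ and $\pO_\mu$, with parameters $\alpha_0$ and $\eta/2$. Its condition on $T$ holds when $C$ is large enough. The hardened scheme has expected error at most $\alpha_0$ on $S_\mu$ against $\A\gets\mu$. By averaging, we may fix $\omega$ so that this remains true. Each call to $\pO_\mu$ now runs a hardwired filtered circuit, and the false positive rate is still at most $\epsilon^*$. We obtain a scheme $\Pi_\mu$ with
\[
\E_{\A\gets\mu}\,\err(S_\mu,\Pi_\mu,\A)\le\alpha_0 .
\]
Both $S_\mu$ and $\Pi_\mu$ have circuits of size at most some $t'=\poly(n,s,t,T,1/\alpha,1/\eta)$ that does not depend on $\mu$.

\paragraph{Resisting all attacks.}
Consider the following finite game. The rows are the pairs $(S',\Pi')$ of size at most $t'$ in which $\Pi'$ has false positive rate $\epsilon^*$. The columns are the $2^{O(s\log s)}$ attacks of size at most $s$. The payoff is
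\[
\cD(S')-\frac4{\alpha^2}\,\err(S',\Pi',\A).
\]
Against every $\mu$, the row $(S_\mu,\Pi_\mu)$ earns at least $\beta-\alpha/8$. By Fact~\ref{fact:minimax}, there are $\ell=\poly(s,1/\alpha)$ rows $(S_i,\Pi_i)$ whose average payoff is at least $\beta-\alpha/2$ against every attack. Let $c(x)$ be the fraction of indices $i$ with $x\in S_i$. Since errors are nonnegative and $\cD(S_i)\le1$,
\[
\E\,c(x)\ge\beta-\frac\alpha2,\qquad\text{and}\qquad\frac1\ell\sum_i\err(S_i,\Pi_i,\A)\le\frac{\alpha^2}2\quad\text{for every }\A .
\]
Let $S=\{x:c(x)\ge\alpha/2\}$. Then $\cD(S)\ge\E\,c(x)-\alpha/2\ge\beta-\alpha$.

On a prompt $x\in S$, the final scheme uses a separate part of its key to choose a uniform $i$ with $x\in S_i$, and then runs $\Pi_i$. On other prompts it runs $\Pi_1$. Its false positive rate is at most $\epsilon^*$. On $S$, each index is chosen with probability at most $2/(\alpha\ell)$. So its error on $S$ against any attack of size at most $s$ is at most $(2/\alpha)(\alpha^2/2)=\alpha$. This is Stone. \qed

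\subsection{Proof of Corollary~\ref{cor:mixing}}

\paragraph{$1\Rightarrow2$.}
Take a walk that is $(t,1/t,1/(2mp))$-mixing, and apply it independently to each part. No part loses quality. Given a document scheme, draw independent keys $k$ and $k'$. In hybrid $i$, the first $i$ walks start from the parts generated under $k'$, the others start from the parts generated under $k$, and $\Det_k$ is applied to the result.

Hybrid $0$ is the real attack. In hybrid $m$ the document is independent of $k$, so it is accepted with probability at most $\epsilon$. To compare hybrids $i-1$ and $i$, fix the other prompts and the coins of the other walks so as to maximize the drop in acceptance probability. What remains is a lineage test of polynomial size for the $i$-th prompt. For large $n$, the drop is therefore at most $2/t+1/(2mp)$. The real attack is detected with probability at most $\epsilon+2m/t+1/(2p)\le\epsilon+1/p$.

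\paragraph{$2\Rightarrow3$.}
Take $p=4$. For a given scheme and large $n$, some attack in the support of the distribution succeeds with probability at least $1/2$.

\paragraph{$3\Rightarrow1$.}
Given $p$, let $m=8np$ and let $s$ be given by statement 3. Apply Theorem~\ref{thm:main}(b) with $K=1$, $\beta=1/p$ and $\alpha=1/(4ms)$. Choose $T$ large enough for $\eta=2^{-n}$. Then $T$ is polynomial in $n$, and it is also large enough for every larger $\eta$.

Let $t(n)$ be the largest integer $t\in[3,2^n]$ for which Sand holds with scheme size $t$ and $\eta=1/t$, or $2$ if there is none. If $t(n)=n^{\omega(1)}$, statement 1 follows, because lineage tests are schemes with false positive rate $1/2$.

Otherwise there is a constant $c$ such that Sand fails with $t=n^c$ for infinitely many $n$. For these $n$, Stone gives a set $S$ with $\cD(S)\ge1/(2p)$ and a scheme with false positive rate $1/2$ that is $(s,\alpha)$-strong on $S$, both of polynomial size. Watermark the parts of a document with independent keys. Accept a document if at least $n$ of its prompts lie in $S$ and all the corresponding parts are accepted. This scheme has false positive rate $2^{-n}$.

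The expected number of prompts in $S$ is at least $4n$. By a Chernoff bound, fewer than $n$ of them lie in $S$ with probability at most $e^{-n}$. Apart from this event, a successful attack must make some part $i$ with $x_i\in S$ undetected without lowering its quality. For each $i$, the other prompts and responses are independent of the $i$-th prompt and key. Fixing them leaves a single-response attack of size at most $s$, so this event has probability at most $\alpha$. Every attack of size $s$ therefore succeeds with probability at most $e^{-n}+m\alpha<1/s$ for infinitely many $n$. This contradicts statement 3. \qed

\end{document}
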